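# History-Average Dependent Costs on Curved Decision Sets: Sharp Lower Bounds from Martingale Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each cost is charged to the average of a learner's last $H$ decisions, Hebbar and Langbort obtain regret $O(\sqrt{TH})$. They leave open both the tightness in $H$ and the case of general decision sets. We determine how far this rate can be improved on uniformly convex norm balls. For strongly convex balls with smoothness exponent $s\in(1,2)$, the worst-case minimax regret is $\Theta(\sqrt T+T^{1-s/2}H^{s/2})$. The lower bound comes from an adversary that hides a martingale inside an oscillation of period $H$. We find the rate for every pair of convexity and smoothness exponents, up to logarithms in one regime. On each individual strongly convex ball, we show that the price of averaging is governed by the martingale transform (UMD) constants of its norm.

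## 1 Introduction

In online linear optimization, a learner commits to a decision, sees a linear cost, and is compared after $T$ rounds with the best fixed decision. The role of geometry in this game is well understood. A strongly convex norm ball allows regret $O(\sqrt T)$ in any dimension, and the smoothness of the ball plays no part [Srebro et al. (2011)].

Hebbar and Langbort (2023) introduced a variant in which the cost is evaluated at the average of the last $H$ decisions. On the $n$-dimensional simplex they prove an upper bound of $O(\sqrt{TH\log n})$ and a lower bound of $\Omega(H)$. They list the tightness in $H$, general convex sets, and nonlinear convex costs as unresolved.

To see where other sets arise, think of a fund that invests one tranche each day and holds it for $H$ days. Its position is the average of the last $H$ tranches. A risk limit on each tranche confines the decisions to a norm ball, which is typically curved. This raises the question

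**Q1:** *How far below $\sqrt{TH}$ can regret be pushed on a curved decision set?*

A persistent price trend is a poor weapon against the fund, since each new tranche can exploit it. A seasonal pattern of period exactly $H$ is different. Each tranche is held for one full season and earns nothing from it, even when the pattern is known. We therefore ask

**Q2:** *How much regret can an adversary force with a slowly changing seasonal pattern?*

The answer differs between sets that are equally hard in the memoryless game, which leads to

**Q3:** *Which property of a given set determines its price of averaging?*

### 1.1 Our Contributions and Paper Roadmap

Section 2 expresses the minimax regret through random cost sequences. Section 3 addresses **Q2** by turning any martingale with a bounded sign transform into an oblivious seasonal adversary (Theorem 3). Section 4 builds decision sets on which this adversary is optimal and proves matching upper bounds, answering **Q1** (Theorem 7). Theorem 8 answers **Q3** for strongly convex balls, up to polynomial equivalence and logarithms.

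In every row below, the memoryless regret is $\Theta(\sqrt T)$.

| Decision set | Minimax regret with averaging |
|---|---|
| Worst ball within a factor 2 of a Euclidean ball | $\Theta(\sqrt{TH})$ |
| Worst strongly convex, $s$-smooth ball, $1<s<2$ | $\Theta(\sqrt T+T^{1-s/2}H^{s/2})$ |
| Any strongly convex ball with bounded UMD constant | $\Omega(\sqrt T+H)$ and $O(\sqrt T+H\log^3(T/H))$ |

Thus strong convexity always improves on $\sqrt{TH}$ polynomially, but the gain in the exponent can be arbitrarily small (Corollary 9). The results also hold for convex Lipschitz costs. They are dimension-free, and we do not address the dependence on $n$ for the full simplex.

### 1.2 Related Work

The model is a case of online convex optimization with memory [Anava et al. (2015)]. The total cost of a decision is known after $H$ rounds, so the interleaving method of Weinberger and Ordentlich (2002) converts memoryless regret $O(T^{1/p})$ into $O(H(T/H)^{1/p})$. To our knowledge this is the best earlier upper bound for our classes. The best earlier lower bound is the memoryless one plus $\Omega(H)$.

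Kumar et al. (2023) prove tight bounds for general costs with memory using random signs held fixed over blocks, and Asgari and Neely (2026) use such blocks for storage control. The costs of Kumar et al. select a changing subset of past decisions, so they are not functions of the average. Section 3.1 shows why the block construction falls short here. Reacting to a cost that is still being charged also helps the learner in the alternating regret model [Zhang (2026)].

We use minimax duality as in Abernethy et al. (2009) and the martingale inequalities of Pisier (1975). Foster et al. (2017) connected the UMD property to data-dependent regret without memory. Uniformly convex lattices that fail UMD are due to Bourgain (1983); see also Qiu (2012). Our tree norm follows this tradition, and we claim no novelty for the existence of such norms. What is new is their conversion into regret lower bounds, together with the matching upper bounds.

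## 2 Problem Setup

Let $X\ne\{0\}$ be a finite-dimensional real normed space, and let $\mathcal K$ be the unit ball of its dual. In round $t$ the learner picks $v^t\in\mathcal K$, and the state $x^t$ is the average of the last $\min\{t,H\}$ decisions. The learner then sees $g^t\in X$ with $\|g^t\|\le1$ and pays $\langle g^t,x^t\rangle$. With $G^t=g^1+\dots+g^t$, the regret is
$$\mathcal R_T=\sum_{t=1}^T\langle g^t,x^t\rangle-\min_{x\in\mathcal K}\langle G^T,x\rangle=\sum_{t=1}^T\langle g^t,x^t\rangle+\|G^T\|.$$
When $\mathcal K$ is a polytope, this is the game of Hebbar and Langbort with one expert per vertex and costs confined, up to a shift, to a known subspace.

Let $V_X(T,H)$ be the minimax expected regret of randomized learners against oblivious adversaries. Throughout, $N=T/H\ge2$.

Fix $1<p\le2\le q<\infty$, with conjugate exponents $p',q'$. Let $\mathcal C(p,q,S)$ be the class of spaces in which, for all $x,y$,
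$$\tfrac12\big(\|x+y\|^p+\|x-y\|^p\big)\le\|x\|^p+S^p\|y\|^p,\tag{1}$$
$$\tfrac12\big(\|x+y\|^q+\|x-y\|^q\big)\ge\|x\|^q+S^{-q}\|y\|^q.\tag{2}$$
By duality, (1) says that $\mathcal K$ is $p'$-uniformly convex and (2) says that it is $q'$-uniformly smooth [Ball et al. (1994)]. We call $\mathcal K$ *strongly convex* when $p=2$. Put $S_0=\max\{\sqrt{q-1},1/\sqrt{p-1}\}$. Positive constants $c,C$ depend only on $p,q,S$.

A *cost process* is a random cost sequence on a finite probability space, adapted to a filtration $(\mathcal F_t)$. For $t>T$ we set $g^t=0$ and $\mathcal F_t=\mathcal F_T$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and define
$$a_t=\mathbb E_tG^{t+H}-G^t,\qquad \Gamma(g)=\mathbb E\|G^T\|-\frac1H\sum_{t\ge0}\mathbb E\|a_t\|.$$

**Lemma 1.** *(a) If a cost process vanishes for $t\le H$, then $V_X(T,H)\ge\Gamma(g)$. (b) Some deterministic algorithm has regret at most $H+\sup_g\Gamma(g)$ on every cost sequence.*

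**Proof.** Put $\bar x^t=\frac{\min\{t,H\}}{H}x^t$, which equals $x^t$ for $t\ge H$. Exchanging sums gives
$$\sum_{t=1}^T\langle g^t,\bar x^t\rangle=\frac1H\sum_{t=0}^{T-1}\langle G^{t+H}-G^t,v^{t+1}\rangle.$$
The inner product on the right has expectation $\mathbb E\langle a_t,v^{t+1}\rangle\ge-\mathbb E\|a_t\|$. This proves (a).

For (b), first restrict costs to a finite $1/(2T)$-net of the unit ball. Deterministic algorithms then form a compact convex set on which regret is affine. By the minimax theorem, it suffices to respond to a known cost process with its natural filtration. Choosing $v^{t+1}$ to minimize $\langle a_t,\cdot\rangle$ gives expected regret at most $\Gamma(g)+H-1$, where $H-1$ accounts for the difference between $x^t$ and $\bar x^t$. Rounding general costs to the net adds at most 1. ∎

## 3 Going Beyond Random Blocks

### 3.1 Preliminaries on block adversaries

After $H$ rounds of zero cost, play $m$ blocks of length $b\le H$, followed by zeros. Block $i$ has cost $\omega_iz_i$, where the $z_i$ are unit vectors and the $\omega_i$ are independent uniform signs. After $k\ge1$ rounds of a block, $\|a_t\|=b-k$. At all other times $a_t=0$. For $mb\le T-H$, Lemma 1 gives
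$$V_X(T,H)\ge b\,\mathbb E\Big\|\sum_{i=1}^m\omega_iz_i\Big\|-\frac{mb(b-1)}{2H}.\tag{3}$$

**Claim 2.** *For $X=\ell_p^T$ we have $V_X(T,H)\ge\frac18\max\{T^{1/p},HN^{2-p}\}$. For every $X$ we have $V_X(T,H)\ge c(\sqrt T+H)$.*

**Proof.** Take distinct basis vectors $z_i$, with $b=\lceil HN^{1-p}\rceil$ and $m=\lfloor(T-H)/b\rfloor$. Then $T/(4b)\le m\le N^p$, so $m(b-1)/H\le mN^{1-p}\le m^{1/p}$. Hence (3) is at least $\frac12bm^{1/p}\ge\frac18b^{1/p'}T^{1/p}$. Now use $b\ge\max\{1,HN^{1-p}\}$.

For general $X$, repeat this with $p=2$ and all $z_i$ equal, using Khintchine's inequality $\mathbb E|\sum_i\omega_i|\ge\sqrt{m/2}$. ∎

On a strongly convex ball, the first term of (3) is $O(b\sqrt m)$. The whole expression is then $O(\sqrt T+H)$ for every choice of $b$ and $m$. A stronger adversary must avoid paying the learner in every block.

### 3.2 The Seasonal Adversary

An *admissible system* of length $m$ consists of $X$-valued martingale differences $d_1,\dots,d_m$ on a finite probability space and deterministic signs $\epsilon_1,\dots,\epsilon_m$, such that surely
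$$\Big\|\sum_{j\le i}\epsilon_jd_j\Big\|\le1\qquad\text{for all }i\le m.$$
Its *output* is $Q=\sum_{j:\epsilon_j=-1}d_j$.

For real $x\ge1$, let $\gamma_x$ be the supremum of $\mathbb E\|\sum_jd_j\|$ over admissible systems of length at most $x$. Then $1\le\gamma_x\le2x$. Moreover, $\gamma_x$ is at most the *UMD constant* of $X$, the least $\beta$ such that changing the signs of martingale differences multiplies the $L^2$ norm of their sum by at most $\beta$.

**Theorem 3. (Seasonal Lower Bound)** *Let $H\ge2$ and $k(m+1)\le N$. If $Q^{(1)},\dots,Q^{(k)}$ are the outputs of independent admissible systems of length $m$, then*
$$V_X(T,H)\ge\frac H3\,\mathbb E\big\|Q^{(1)}+\dots+Q^{(k)}\big\|-\frac{kH}2.$$

**Proof.** Consider one system. Let $h=\lfloor H/2\rfloor\ge H/3$ and $\phi(t)=\operatorname{dist}(t,H\mathbb Z)$. Let the filtration reveal $d_j$ at time $jH$ if $\epsilon_j=1$, and at time $jH+h$ otherwise. Let $P_t$ and $Q_t$ be the sums of the differences revealed by time $t$ with signs $+1$ and $-1$ respectively. Both are martingales, and $\|P_t-Q_t\|\le1$. Define
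$$\hat G^t=\phi(t)P_t+(h-\phi(t))Q_t.$$
The process $P$ jumps only when $\phi=0$, and $Q$ jumps only when $\phi=h$. Therefore
$$\hat G^t-\hat G^{t-1}=(\phi(t)-\phi(t-1))(P_{t-1}-Q_{t-1}).$$
These increments have norm at most 1 and vanish for $t\le H$. Since $\phi$ has period $H$, we also have $\mathbb E_t\hat G^{t+H}=\hat G^t$.

Use the increments as costs until time $T_0=(m+1)H$, and zeros afterwards. The total cost vector is $hQ$. We have $a_t=0$ unless $T_0-H<t<T_0$, in which case $\|a_t\|\le T_0-t$. Thus $\frac1H\sum_t\|a_t\|\le H/2$.

Now run the $k$ systems consecutively. By independence, $a_t$ is the sum of the contributions of the individual runs. The triangle inequality and Lemma 1(a) finish the proof. ∎

The adversary now pays the learner once per run, however long the run lasts.

## 4 Sharp Rates for Curved Decision Sets

### 4.1 Designing the Decision Set

Theorem 3 calls for two martingales that move in turns, stay close together, and travel far.

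Let $E_m$ have one coordinate for each node of the binary tree of depth $m+1$. Put $\nu_\mu(x)=|x_\mu|$ at a leaf $\mu$. At a node $\mu$ with children $\mu0,\mu1$, put
$$\nu_\mu(x)=\Big(|x_\mu|^p+\big(\nu_{\mu0}(x)^q+\nu_{\mu1}(x)^q\big)^{p/q}\Big)^{1/p}.$$
The norm of $E_m$ is $\nu_{\rm root}$. It is monotone in the absolute values of the coordinates. It equals the $\ell_p$ norm on vectors supported on a root-to-leaf path, and the $\ell_q$ norm on vectors supported on an antichain. By Lemma 11, every $\ell_p$-sum of copies of $E_m$ lies in $\mathcal C(p,q,S_0)$, as does $\ell_p^T$.

**Claim 4.** *$E_m$ has an admissible system of length $m$ whose output surely satisfies $\|Q\|\ge m^{1/p-1/q}/6$.*

**Proof.** Descend from the root by fair coin flips. Let $\pi_j$ be the node reached at depth $j$, and let $\pi'_j$ be its sibling. With $e_\mu$ the basis vectors, put
$$\chi_\mu=e_\mu+e_{\mu0}+e_{\mu1},\qquad \delta_j=\chi_{\pi_j}-\chi_{\pi'_j}\quad(1\le j\le m).$$
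The vector $\delta_j$ depends on the first $j$ flips and changes sign with the last of them, so these are martingale differences. Also,
$$\delta_j=(e_{\pi_j}+e_{\pi_{j+1}})+(e_{\pi'_{j+1}}-e_{\pi'_j})-(e_{\pi'_j0}+e_{\pi'_j1}).$$
Consider $\sum_{j\le i}(-1)^j\delta_j$. The first brackets telescope to a vector of norm at most 2. The siblings form an antichain, so the second brackets contribute at most $2m^{1/q}$. Their children also form an antichain, so the third brackets contribute at most $(2m)^{1/q}$.

Hence $d_j=\delta_j/(6m^{1/q})$ with $\epsilon_j=(-1)^j$ is admissible. Finally, $\sum_{j\text{ odd}}\delta_j$ equals 1 at each of $\pi_1,\dots,\pi_m$, so its norm is at least $m^{1/p}$. ∎

**Proposition 5.** *If $1/p+1/q<1$, then some $X\in\mathcal C(p,q,S_0)$ has $V_X(T,H)\ge cHN^{1-q'/p'}$.*

**Proof.** Let $m=\lceil(72N^{1/p'})^{q'}\rceil$. Since $q'<p\le p'$, we have $m+1\le N$ once $N$ exceeds a constant. For smaller $N$, or for $H=1$, Claim 2 suffices.

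Otherwise put $k=\lfloor N/(m+1)\rfloor\ge N/(4m)$, and let $X$ be the $\ell_p$-sum of $k$ copies of $E_m$. Use Claim 4 independently in each copy. Theorem 3 gives
$$V_X(T,H)\ge\frac{H(km)^{1/p}}{18m^{1/q}}-\frac{kH}2\ge\frac Tm\Big(\frac{m^{1/q'}}{72N^{1/p'}}-\frac12\Big)\ge\frac T{2m}\ge cHN^{1-q'/p'}.\qquad∎$$

### 4.2 The Challenge of Flat Faces

The order of the memoryless regret is unchanged when the norm is replaced by an equivalent one. With averaging this fails, so our upper bounds need (1) for the actual norm.

**Claim 6.** *For all $T\ge2H$ there is a norm between $\|\cdot\|_2/\sqrt2$ and $\sqrt2\|\cdot\|_2$ for which $V_X(T,1)\le2\sqrt T$ and $V_X(T,H)\ge\sqrt{TH}/7$.*

**Proof.** Let $m=\lfloor N\rfloor-1\ge N/3$. On $\mathbb R\times\mathbb R^m$ put
$$\|(z,y)\|=\max\{|z|+\|y\|_1/\sqrt m,\ \|y\|_2\}.$$
The comparison with $\|\cdot\|_2$ follows from Cauchy–Schwarz, and projected gradient descent gives the memoryless bound.

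After $H$ zero rounds, play $m$ blocks of length $H$ with costs $\frac12(1,\omega_ie_i)$. Write $a_t=(z_t,y_t)$. Then $\|y_t\|_2\le z_t$, so $\|a_t\|=z_t+\|y_t\|_1/\sqrt m$. Summing over $t$,
$$\Gamma(g)=\frac{(m+\sqrt m)H}2-\frac{mH}2-\frac{\sqrt m(H-1)}4\ge\frac{\sqrt mH}4\ge\frac{\sqrt{TH}}7.\qquad∎$$

The constant first coordinate keeps the learner on a face of $\mathcal K$ shaped like a cube. The $\Omega(H)$ example of Hebbar and Langbort is then repeated along each axis of that cube.

### 4.3 Regret Analysis

Write $W(T,H)=\sup\{V_X(T,H):X\in\mathcal C(p,q,S)\}$. Our main result shows that the seasonal and block adversaries together are optimal.

**Theorem 7.** *Let $1<p\le2\le q<\infty$, $S\ge S_0$ and $N=T/H\ge2$.*

*(i) If $1/p+1/q<1$, then*
$$c\big(T^{1/p}+HN^{1-q'/p'}\big)\le W(T,H)\le C\big(T^{1/p}+HN^{1-q'/p'}\big).$$
*(ii) If $1/p+1/q\ge1$, then*
$$c\big(T^{1/p}+HN^{2-p}\big)\le W(T,H)\le C\big(T^{1/p}+HN^{2-p}\log^{p+1}N\big).$$

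**Proof.** The lower bounds follow from Claim 2 and Proposition 5. For the upper bounds, by Lemma 1(b), we fix $X$ and a cost process and bound $\Gamma(g)$.

*Step 1: separating drift from noise.* Let $n=\lceil N\rceil\le2N$. For $j\ge0$ define
$$Z_j=\mathbb E_{jH}\frac1H\sum_{k=0}^{H-1}G^{jH+k},\qquad u_j=\mathbb E_{jH}\frac1H\sum_{k=0}^{H-1}\|a_{jH+k}\|,\qquad U_j=\sum_{i<j}u_i.$$
Then $\|Z_0\|\le H$, $Z_n=G^T$ and $\Gamma(g)=\mathbb E\|Z_n\|-\mathbb EU_n$. By the tower property,
$$\|\mathbb E_{jH}Z_{j+1}-Z_j\|\le u_j\le H.$$
Let $D_j=Z_{j+1}-\mathbb E_{jH}Z_{j+1}$ and $M_j=\sum_{i<j}D_i$. For $\rho\ge H$, define the stopping time $\tau(\rho)=n\wedge\min\{j:U_j>\rho\}$.

*Step 2: reducing to stopped martingales.* For $y>0$ put
$$\Phi(z,y)=\frac{\|z\|^p}{p\,y^{p-1}}+\frac y{p'}.$$
Young's inequality gives $\Phi(z,y)\ge\|z\|$. The map $(x,y)\mapsto x^p/y^{p-1}$ is convex and homogeneous of degree one, hence subadditive. It follows that $\Phi(z+\alpha,y+u)\le\Phi(z,y)+u$ whenever $\|\alpha\|\le u$.

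Fix $R\ge H$ and $K=\lceil\log_2n\rceil$. Let $\tau_0=0$ and $\tau_k=\tau(2^kR)$ for $k\ge1$, so that $\tau_K=n$. Put $y_k=R+U_{\tau_k}$ and $\xi_k=M_{\tau_{k+1}}-M_{\tau_k}$. Then
$$\Phi(Z_{\tau_{k+1}},y_{k+1})\le\Phi(Z_{\tau_k}+\xi_k,y_k)+y_{k+1}-y_k.$$
The vector $\xi_k$ has mean zero given $\mathcal F_{\tau_kH}$. It vanishes unless $\tau_k<n$, and in that case $y_k\ge2^kR$. Apply Lemma 10(a) conditionally, sum over $k$, and use $\Phi(Z_0,R)\le R$. This gives
$$\Gamma(g)\le R+C\sum_{k=1}^K(2^kR)^{1-p}\,\mathbb E\|M_{\tau(2^kR)}\|^p.\tag{4}$$

*Step 3: splitting by time scale.* Fix $\rho\ge H$, and write $\tau=\tau(\rho)$ and $w_j=\mathbf 1\{j<\tau\}$. Note that $w_{j+1}$ is already $\mathcal F_{jH}$-measurable.

Let $\ell_0=H$, and let $\ell_1>\ell_2>\cdots$ be the powers of two smaller than $H$, down to 1. Cut $(0,H]$ at the multiples of $\ell_i$ to obtain a partition $\mathcal P_i$. These partitions are nested, with $|\mathcal P_i|\le2H/\ell_i$ and $\ell_{i-1}\le2\ell_i$. Each interval has at most two children. We treat intervals at different levels as distinct.

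For $J=(s,t]\in\mathcal P_i$, with parent $I$ if $i\ge1$, define
$$\Delta_{J,j}=\mathbb E_{jH+t}-\mathbb E_{jH+s},\qquad \bar G_{J,j}=\frac1{\ell_i}\sum_{k=0}^{\ell_i-1}G^{jH+t+k},\qquad \eta_{J,j}=\Delta_{J,j}(\bar G_{I,j}-\bar G_{J,j}).$$
At level 0 we have $\Delta_{J,j}\bar G_{J,j}=D_j$. Each operator $\Delta_{I,j}$ is the sum of those of the children of $I$. Given $\ell_*\ge1$, let $i_*$ be the first level with $\ell_{i_*}\le\ell_*$. Descending to that level gives
$$M_\tau=\underbrace{\sum_{i=1}^{i_*}L_i}_{(A)}+\underbrace{\sum_j\sum_{J\in\mathcal P_{i_*}}w_j\Delta_{J,j}\bar G_{J,j}}_{(B)},\qquad L_i=\sum_j\sum_{J\in\mathcal P_i}w_j\eta_{J,j}.$$
Appendix B proves
$$\|L_i\|_{L^p}\le CN^{1/p-1/q}H^{1/p}\ell_i^{\,1-1/p-1/q}\rho^{1/q},\qquad \mathbb E\|(B)\|^p\le CT\ell_*^{\,p-1}.\tag{5}$$

*Step 4: summing the scales.* In case (i), take $\ell_*=1$. The exponent of $\ell_i$ in (5) is positive, so the sum over levels is geometric and
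$$\rho^{1-p}\,\mathbb E\|M_\tau\|^p\le C\big(T\rho^{1-p}+N^{1-p/q}H^{p/q'}\rho^{1-p/q'}\big).$$
Both powers of $\rho$ are negative because $q'<p$. At $\rho=R=T^{1/p}+HN^{1-q'/p'}$, each term in parentheses is at most $R$. Thus (4) gives $\Gamma(g)\le CR$.

In case (ii), take $\ell_*=\max\{1,\rho/N\}$. Every level in (A) has $\ell_i>\rho/(2N)\ge H/(2N)$, so there are $O(\log N)$ such levels. The exponent of $\ell_i$ is now nonpositive, which gives $\|L_i\|_{L^p}^p\le CHN^{2-p}\rho^{p-1}$. Hence
$$\rho^{1-p}\,\mathbb E\|M_\tau\|^p\le C\big(T\rho^{1-p}+HN^{2-p}\log^pN\big).$$
Substituting this in (4) with $R=T^{1/p}+H$ completes the proof. ∎

For $p=2$ and $s=q'$, part (i) is the rate $\sqrt T+T^{1-s/2}H^{s/2}$. With $q=3$ and $H=\sqrt T$, for instance, it equals $T^{5/8}$, while the earlier bounds were $T^{1/2}$ and $T^{3/4}$. Part (ii) and Claim 2 show that for $r>2$, the $\ell_r$ ball of dimension at least $T$ has regret $T^{1/p}+T^{2-p}H^{p-1}$ up to logarithms, where $p=r'$.

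The same rates hold for convex 1-Lipschitz costs evaluated at $x^t$. The guarantee in Lemma 1(b) holds for every sequence, so the algorithm can be fed subgradients at $x^t$.

We next show that on a strongly convex ball, large martingale transforms are the only source of a polynomial price.

**Theorem 8.** *If $X$ satisfies (1) with $p=2$, then with constants depending only on $S$,*
$$c\big(\sqrt T+H\gamma_{N-1}\big)\le V_X(T,H)\le C\big(\sqrt T+H\gamma_{8N^2}^4\log^3N\big).$$

**Proof.** Since $2Q=\sum_jd_j-\sum_j\epsilon_jd_j$, Theorem 3 with $k=1$ gives $V_X\ge H(\gamma_{N-1}-4)/6$ for $H\ge2$. Combining this with Claim 2 gives the lower bound. For $H=1$, Claim 2 suffices, because Lemma 10(a) gives $\gamma_{N-1}\le C\sqrt T$.

For the upper bound, take $\ell_*=\max\{1,\rho/N\}$ as in case (ii). Inequality (4) and the bound on (B) use only (1). Appendix B.3 shows that every level in (A) satisfies
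$$\mathbb E\|L_i\|^2\le C\gamma_{8N^2}^4H\rho.\tag{6}$$
Hence $\mathbb E\|M_\tau\|^2\le C(T+\gamma_{8N^2}^4H\rho\log^2N)$. Apply (4) with $R=\sqrt T+H$. ∎

So a family of strongly convex balls with a common $S$ has regret $O(\sqrt T)+HN^{o(1)}$ if and only if $\gamma_m=m^{o(1)}$ uniformly over the family. For the "only if" direction, take $H\ge N$. The $\ell_r$ and Schatten-$r$ balls with $1<r\le2$ are strongly convex and have dimension-free UMD constants [Ball et al. (1994); Foster et al. (2017)]. Their regret is therefore $O(\sqrt T+H\log^3N)$.

Finally, some improvement survives without any smoothness assumption on $\mathcal K$.

**Corollary 9.** *For every $S$ there are $\delta>0$ and $C$ such that every $X$ satisfying (1) with $p=2$ has*
$$V_X(T,H)\le C\big(\sqrt T+\sqrt{TH}\,(H/T)^\delta\big).$$
*No single $\delta>0$ works for all $S$.*

**Proof.** The $\ell_2$-sum of all such spaces again satisfies (1), so it is uniformly smooth. By Pisier (1975), every uniformly smooth Banach space has an equivalent norm satisfying (2) for some finite $q$ and some constant. We may take $q>2$. Thus all our spaces have such norms, with uniform constants.

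In the proof of Theorem 7, condition (2) is used only to derive (8) in Appendix B. That derivation can be carried out in an equivalent norm. Part (i) therefore applies with $\delta=(q'-1)/2$.

For the last statement, use Proposition 5 with $p=2$, $q$ large and $H=N\to\infty$. ∎

## 5 CONCLUSIONS & FUTURE WORK

The rate $\sqrt{TH}$ cannot be improved on balls with flat faces. On strongly convex balls, the possible improvement is set by smoothness and by martingale transforms, neither of which affects the memoryless rate.

Several questions remain. Our upper bounds use the minimax theorem and assume that $T$ and $H$ are known, so they do not give efficient algorithms. The spaces in Proposition 5 have dimension exponential in a power of $T/H$, and we have not tried to minimize it. We have also not optimized the logarithms in Theorem 7(ii) or the polynomial gap in Theorem 8.

## Appendix A. Some useful lemmas

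The lemmas in this appendix are standard in substance, and we include proofs for completeness. Lemma 10 follows Pisier (1975). Lemma 11 is a case of Theorem 1.f.1 in Lindenstrauss and Tzafriri (1979). Lemma 12 uses the stopping-time method of Burkholder (1981).

**Lemma 10.** *Let $\xi$ be a random vector with mean zero.*

*(a) Under (1), $\mathbb E\|x+\xi\|^p\le\|x\|^p+2S^p\mathbb E\|\xi\|^p$. Hence martingale differences satisfy $\mathbb E\|\sum_jd_j\|^p\le2S^p\sum_j\mathbb E\|d_j\|^p$.*

*(b) Under (2), $\mathbb E\|x+\xi\|^q\ge\|x\|^q+2(2S)^{-q}\mathbb E\|\xi\|^q$.*

**Proof.** For (a), apply (1) to $x,\xi$ and use $\mathbb E\|x-\xi\|^p\ge\|x\|^p$. Then iterate conditionally. For (b), apply (2) to $x+\xi/2$ and $\xi/2$, and use $\mathbb E\|x+\xi/2\|^q\ge\|x\|^q$. ∎

**Lemma 11.** *Every space built from $\mathbb R$ by finitely many $\ell_p$-sums and $\ell_q$-sums lies in $\mathcal C(p,q,S_0)$.*

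**Proof.** Write $[a,b]_r=((|a|^r+|b|^r)/2)^{1/r}$, applied coordinatewise to vectors. Minkowski's inequality and induction on the construction give
$$\|[x,y]_p\|\le[\|x\|,\|y\|]_p,\qquad \|[x,y]_q\|\ge[\|x\|,\|y\|]_q.$$
The two-point inequalities of Bonami (1970) state that for real $a,b$,
$$[a+b,a-b]_q\le\sqrt{a^2+(q-1)b^2},\qquad [a+b,a-b]_p\ge\sqrt{a^2+(p-1)b^2}.$$
Since the norm is monotone and $p\le2\le q$,
$$[\|x+y\|,\|x-y\|]_q\le\big\|(|x|^p+|S_0y|^p)^{1/p}\big\|\le(\|x\|^p+\|S_0y\|^p)^{1/p},$$
$$[\|x+y\|,\|x-y\|]_p\ge\big\|(|x|^q+|y/S_0|^q)^{1/q}\big\|\ge(\|x\|^q+\|y/S_0\|^q)^{1/q}.$$
As $[\cdot,\cdot]_p\le[\cdot,\cdot]_q$, these imply (1) and (2). ∎

**Lemma 12. (Transforms of piecewise bounded martingales.)** *Assume (1) with $p=2$. Let $f_0=0,f_1,\dots,f_m$ be a martingale on a finite probability space, and let $\tilde f$ be obtained by multiplying its differences by deterministic signs. Let $0=\sigma_0\le\sigma_1\le\cdots$ be stopping times that eventually equal $m$. Suppose $\|f_j-f_{\sigma_k}\|\le b_k$ whenever $\sigma_k\le j\le\sigma_{k+1}$, for constants $b_k$. Then*
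$$\mathbb E\|\tilde f_m\|^2\le C\gamma_m^2\sum_kb_k^2\,\mathbb P(\sigma_k<m).$$

**Proof.** Let $\bar\gamma\le2m$ be the supremum of the $L^2$ norms of sign transforms of martingales that are bounded by 1 and have length at most $m$. For such a martingale $f$, the definition of $\gamma_m$ gives $\mathbb E\|\tilde f_m\|\le\gamma_m$.

Let $\sigma$ be the first time that $\|\tilde f\|>16\gamma_m$, or $m$ if there is none. Then $\|\tilde f_\sigma\|\le16\gamma_m+2$, and Doob's inequality gives $\mathbb P(\sigma<m)\le1/16$. Conditionally on the past at time $\sigma$, the martingale $f_{\sigma+\cdot}-f_\sigma$ is bounded by 2. Hence $\bar\gamma\le16\gamma_m+2+2\bar\gamma/4$, so $\bar\gamma\le36\gamma_m$.

For general $f$, conditioning at $\sigma_k$ gives
$$\mathbb E\|\tilde f_{\sigma_{k+1}}-\tilde f_{\sigma_k}\|^2\le\bar\gamma^2b_k^2\,\mathbb P(\sigma_k<m).$$
These increments are martingale differences, so Lemma 10(a) applies. ∎

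## Appendix B. Bounding terms (A) and (B)

At a level of scale $\ell$, the intervals $jH+J$ with $j<n$ are disjoint and number at most $4T/\ell$. In chronological order, the summands of each $L_i$ are martingale differences, and so are those of (B).

### B.1 Bounding term (A)

Fix $i\ge1$, write $\ell=\ell_i$, and let $J=(s,t]\in\mathcal P_i$ have parent $I$. Put $Y_j=\bar G_{I,j}-\bar G_{J,j}$. The right endpoint of $I$ lies in $[t,t+\ell]$ and $\ell_{i-1}\le2\ell$. Therefore
$$Y_j=\sum_{k=0}^{3\ell-1}\lambda_kG^{jH+t+k},\qquad|\lambda_k|\le1/\ell,\qquad\|Y_j\|\le3\ell,$$
with coefficients $\lambda_k$ independent of $j$. Define
$$r_j=\mathbb E_{jH+t}Y_j,\qquad r'_j=\mathbb E_{jH+s}Y_j,\qquad \beta_j=\mathbb E_{jH+t}(Y_{j+1}-Y_j),\qquad \Lambda_J=\sum_jw_{j+1}\|\beta_j\|.$$
Then $\eta_{J,j}=r_j-r'_j$, and both $\eta_{J,j}$ and $\beta_j$ have norm at most $6\ell$.

We first bound the drift $\Lambda_J$. By the tower property, $\beta_j=\sum_k\lambda_k\mathbb E_{jH+t}a_{jH+t+k}$. As $J$ ranges over $\mathcal P_i$, the windows $[t,t+3\ell)$ lie in $[0,4H)$ and cover each point at most four times. Since $w_{j+1}$ is $\mathcal F_{jH}$-measurable,
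$$\sum_{J\in\mathcal P_i}\mathbb E\Lambda_J\le\frac{4H}\ell\,\mathbb E\sum_jw_{j+1}(u_j+\dots+u_{j+3})\le\frac{16H}\ell\,\mathbb EU_{\tau+2}\le\frac{64H\rho}\ell.\tag{7}$$
The last step uses $U_{\tau+2}\le U_{\tau-1}+3H\le4\rho$.

Next, for $j\ge1$,
$$\begin{aligned}
c\,\mathbb Ew_j\|\eta_{J,j}\|^q&\overset{(a)}\le\mathbb Ew_j\big(\|r_j\|^q-\|r'_j\|^q\big)\\
&\overset{(b)}\le\mathbb Ew_j\big(\|r_j\|^q-\|r_{j-1}+\beta_{j-1}\|^q\big)\\
&\overset{(c)}\le\mathbb Ew_j\big(\|r_j\|^q-\|r_{j-1}\|^q+q(3\ell)^{q-1}\|\beta_{j-1}\|\big).
\end{aligned}$$
Here (a) is Lemma 10(b) conditioned on $\mathcal F_{jH+s}$. Step (b) is Jensen's inequality, since $\mathbb E_{(j-1)H+t}r'_j=r_{j-1}+\beta_{j-1}$ and $w_j$ is $\mathcal F_{(j-1)H}$-measurable. Step (c) holds because $r_{j-1}$ and $r_{j-1}+\beta_{j-1}$ both have norm at most $3\ell$.

The sum over $1\le j<\tau$ telescopes. Adding the term $j=0$ gives
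$$\sum_j\mathbb Ew_j\|\eta_{J,j}\|^q\le C\big(\ell^q+\ell^{q-1}\mathbb E\Lambda_J\big).\tag{8}$$
By (7) and $\ell\le\rho$, the sum of (8) over $J$ is at most $CH\ell^{q-2}\rho$. Lemma 10(a) and Hölder's inequality now yield
$$\|L_i\|_{L^p}\le C\Big(\sum_{J,j}\mathbb Ew_j\|\eta_{J,j}\|^p\Big)^{1/p}\le C(T/\ell)^{1/p-1/q}(H\ell^{q-2}\rho)^{1/q}.$$
This is the first bound in (5).

### B.2 Bounding term (B)

Let $\ell=\ell_{i_*}$ and $J=(s,t]\in\mathcal P_{i_*}$. The operator $\Delta_{J,j}$ annihilates $G^{jH+s}$, and $\|\bar G_{J,j}-G^{jH+s}\|\le2\ell$. Each summand therefore has norm at most $4\ell$. By Lemma 10(a),
$$\mathbb E\|(B)\|^p\le C(T/\ell)\ell^p\le CT\ell_*^{\,p-1}.$$

### B.3 Bounding term (A) by martingale transforms

We prove (6), keeping the notation of B.1. Here $p=2$ and $\ell>H/(2N)$, so $L_i$ has at most $8N^2$ summands. Write $\gamma=\gamma_{8N^2}$ and $L_J=\sum_jw_j\eta_{J,j}$.

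*Separating the intervals.* Fix signs $(\epsilon_J)$. Let $f$ be the martingale with differences $\epsilon_Jw_j\eta_{J,j}$, which are bounded by $b=6\ell$. Then $L_i$ is the final value of a sign transform of $f$.

For $k\ge1$, let $\sigma_k$ be the first time that $\|f\|>2^kb$, or the final time if there is none. Lemma 12 applies with $b_k=6\cdot2^kb$. Together with Doob's $L^2$ inequality, it gives
$$\mathbb E\|L_i\|^2\le C\gamma^2\big(\ell^2+\mathbb E\max_j\|f_j\|^2\big)\le C\gamma^2\Big(\ell^2+\mathbb E\Big\|\sum_J\epsilon_JL_J\Big\|^2\Big).$$
Averaging over independent uniform signs and using Lemma 10(a),
$$\mathbb E\|L_i\|^2\le C\gamma^2\Big(\ell^2+\sum_J\mathbb E\|L_J\|^2\Big).\tag{9}$$

*A single interval.* Fix $J$, and let $f$ be the martingale whose differences are the consecutive pairs
$$w_j(r'_j-r_{j-1}-\beta_{j-1}),\qquad w_j(r_j-r'_j),\qquad 1\le j<n.$$
Its length is at most $2n\le8N^2$. The vector $L_J-\eta_{J,0}$ is the average of the final values of $f$ and of the transform that negates the first member of each pair.

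Pair $j$ sums to $w_j(r_j-r_{j-1}-\beta_{j-1})$. Place a stopping time after a pair whenever the sum of $w_j\|\beta_{j-1}\|$ since the previous stop exceeds $\ell$. Between stops, the terms $r_j-r_{j-1}$ telescope to at most $6\ell$, the drift contributes at most $7\ell$, and an incomplete pair contributes at most $6\ell$. The number of pieces is at most $1+\Lambda_J/\ell$.

Lemma 12 with $b_k=19\ell$ therefore gives
$$\mathbb E\|L_J\|^2\le C\gamma^2(\ell^2+\ell\,\mathbb E\Lambda_J).$$
By (7), the sum over $J$ is at most $C\gamma^2H\rho$. Substituting in (9) proves (6).

## References

- J. Abernethy, A. Agarwal, P. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.
- O. Anava, E. Hazan and S. Mannor. Online learning for adversaries with memory: price of past mistakes. NeurIPS, 2015.
- K. Asgari and M. Neely. Optimal regret for online storage control via cumulative policies. arXiv:2609.21262, 2026.
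- K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115, 1994.
- A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 1970.
- J. Bourgain. Some remarks on Banach spaces in which martingale difference sequences are unconditional. *Ark. Mat.* 21, 1983.
- D. Burkholder. A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional. *Ann. Probab.* 9, 1981.
- D. Foster, A. Rakhlin and K. Sridharan. ZigZag: a new approach to adaptive online learning. arXiv:1704.04010, 2017.
- V. Hebbar and C. Langbort. Online decision making with history-average dependent costs (extended). arXiv:2312.06641, 2023.
- R. Kumar, S. Dean and R. Kleinberg. Online convex optimization with unbounded memory. NeurIPS, 2023.
- J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces II*. Springer, 1979.
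- G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.* 20, 1975.
- Y. Qiu. On the UMD constants for a class of iterated $L_p(L_q)$ spaces. *J. Funct. Anal.* 263, 2012.
- N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.
- M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory* 48, 2002.
- M. Zhang. Minimax alternating regret for the experts problem and online convex optimization. arXiv:2608.25182, 2026.
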